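# On the Number of Partial Meet and Infra Horn Contractions that Satisfy the Extended AGM Postulates

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth, Meyer, Varzinczak and Wassermann characterized basic contraction for Horn belief sets by means of infra remainder sets, and left open the effect of the two extended AGM postulates. In classical logic these postulates reduce a contraction operator to a total preorder on valuations. We determine how far this fails in Horn logic. For the worst-case Horn belief set over $n$ atoms, the logarithm of the number of operators satisfying the extended postulates is $\Theta(n2^n)$ for maxichoice contraction, $\Theta(3^n/\sqrt n)$ for partial meet contraction, and $\Theta(n^24^n)$ for infra (equivalently, kernel) contraction. Classically all three are $\Theta(n2^n)$. The last bound stays the same if Core-retainment is weakened to Vacuity and Failure. It follows that, for large $n$, polynomially many total preorders on valuations or remainder sets cannot represent all of these partial meet contractions, and no fixed number of arbitrary binary relations on valuations or remainder sets can represent all of these infra contractions.

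## 1. Introduction

Three classes of contraction operators for Horn belief sets are built directly from remainder sets. Delgrande (2008) studied *maxichoice* and *partial meet* contraction. Booth, Meyer, Varzinczak and Wassermann (2011) argued for the larger class of *infra* contractions, proved that it coincides with kernel contraction, and characterized it using the Core-retainment postulate. Their results concern the basic AGM postulates only, and they proposed adding the extended postulates as the next step.

In classical logic that step is well understood. An operator satisfying all the AGM postulates is given by an ordering of remainder sets (Alchourrón, Gärdenfors, & Makinson, 1985), of valuations (Grove, 1988), or of sentences (Gärdenfors & Makinson, 1988). Horn versions of all three constructions have since been proposed (Zhuang & Pagnucco, 2011, 2012, 2014). One might therefore hope that some construction of this kind yields every infra contraction that satisfies the extended postulates.

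We show that none does. A counterexample refutes only one construction at a time, so we count operators instead. The table gives the logarithm of the largest number of operators satisfying the extended postulates that a belief set over $n$ atoms can have. This is the number of bits that the parameter of any complete construction must carry.

| | Classical logic | Horn logic |
|---|---|---|
| Maxichoice | $\Theta(n2^n)$ | $\Theta(n2^n)$ |
| Partial meet | $\Theta(n2^n)$ | $\Theta(3^n/\sqrt n)$ |
| Infra, or kernel | $\Theta(n2^n)$ | $\Theta(n^24^n)$ |

Our main results are the last two Horn entries. For comparison, a total preorder on valuations carries $O(n2^n)$ bits, and an arbitrary binary relation on valuations carries $4^n$.

Section 2 fixes notation, and Section 3 recalls the operators and postulates. Section 4 treats partial meet contraction. Section 5 treats infra contraction and draws the consequences for representation theorems. Related work and open questions follow in Sections 6 and 7. The proofs are collected in Appendix A.

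## 2. Preliminaries

Let $\mathfrak P$ be a set of $n$ atoms, not counting $\top$ and $\bot$. We identify a valuation with the set of atoms it makes true, and write $w+p$ for $w\cup\{p\}$ and $w\setminus p$ for $w\setminus\{p\}$. Logarithms are to base 2.

A *clause* has the form $A\to y$, where $A\subseteq\mathfrak P$ is read as a conjunction and $y\in(\mathfrak P\setminus A)\cup\{\bot\}$. A valuation $w$ falsifies it if and only if $A\subseteq w$ and $y\notin w$. There are at most $(n+1)2^n$ clauses. A *Horn formula* is a conjunction of clauses, the empty conjunction being $\top$. We write $\mathcal L_{\mathsf H}$ for the set of Horn formulas and $Cn(X)$ for the set of Horn consequences of $X$.

A *Horn belief set* is a set $H=Cn(H)$. Its set of models is $[H]$, and $H^\circ$ is the set of its non-tautological members. A set of valuations is *closed* if it contains the intersection of any two of its members. It is well known that the closed sets are exactly the sets $[H]$.

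## 3. Horn Contraction and the Extended Postulates

We consider entailment-based contraction throughout. An operator for $H$ maps each $\varphi\in\mathcal L_{\mathsf H}$ to a set $H-\varphi\subseteq\mathcal L_{\mathsf H}$. The following term is borrowed from Makinson (1987).

**Definition 1 (Withdrawal)** *An operator for $H$ is a* withdrawal *if it satisfies:*

- $(K-1)$ $H-\varphi=Cn(H-\varphi)$ (Closure)
- $(K-2)$ $H-\varphi\subseteq H$ (Inclusion)
- $(K-3)$ If $\varphi\notin H$, then $H-\varphi=H$ (Vacuity)
- $(K-4)$ If $\not\models\varphi$, then $\varphi\notin H-\varphi$ (Success)
- $(K-5)$ If $\varphi\equiv\psi$, then $H-\varphi=H-\psi$ (Extensionality)
- If $\models\varphi$, then $H-\varphi=H$ (Failure)

For $\varphi\in H^\circ$, the *remainder sets* in $H\bot\varphi$ are the maximal subsets of $H$ that do not entail $\varphi$. The *infra remainder sets* in $H{\downarrow}\varphi$ are the Horn belief sets that include $\bigcap(H\bot\varphi)$ and are included in some member of $H\bot\varphi$.

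**Definition 2 (Maxichoice, Partial Meet and Infra Contraction)** *A withdrawal is a* maxichoice*,* partial meet *or* infra *contraction if, for every $\varphi\in H^\circ$, the set $H-\varphi$ is, respectively, a member of $H\bot\varphi$, the intersection of a non-empty subset of $H\bot\varphi$, or a member of $H{\downarrow}\varphi$.*

This agrees with the usual definitions by selection functions, because inequivalent members of $H^\circ$ have different sets $H\bot\varphi$, and hence different sets $H{\downarrow}\varphi$. The postulate that singles out infra contraction is:

- If $\psi\in H\setminus(H-\varphi)$, then $X\not\models\varphi$ and $X\cup\{\psi\}\models\varphi$ for some $X\subseteq H$ (Core-retainment)

**Theorem 1 (Booth et al., 2011)** *For a Horn belief set, the infra contractions, the kernel contractions, and the operators satisfying $(K-1)$, $(K-2)$, $(K-4)$, $(K-5)$ and Core-retainment are the same.*

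**Definition 3 (Full Rationality)** *A withdrawal is* fully rational *if it satisfies the extended postulates:*

- $(K-7)$ $(H-\varphi)\cap(H-\psi)\subseteq H-(\varphi\wedge\psi)$
- $(K-8)$ If $\varphi\notin H-(\varphi\wedge\psi)$, then $H-(\varphi\wedge\psi)\subseteq H-\varphi$

*We write $N_{mc}(n)$, $N_{pm}(n)$, $N_{inf}(n)$ and $N_{wd}(n)$ for the maximum, over Horn belief sets $H$ on $n$ atoms, of the number of fully rational maxichoice contractions, partial meet contractions, infra contractions and withdrawals for $H$.*

When Recovery is absent, $(K-7)$ is often supplemented by other properties of classical AGM contraction (see Hansson, 1999). We keep track of two:

- $H-(\varphi\wedge\psi)$ is one of $H-\varphi$, $H-\psi$ and $(H-\varphi)\cap(H-\psi)$ (Factoring)
- If $\varphi\in H-(\varphi\wedge\psi)$, then $\varphi\in H-(\varphi\wedge\psi\wedge\chi)$ (Trisection)

Given Extensionality, Trisection implies Partial antitony: $(H-\varphi)\cap Cn(\varphi)\subseteq H-(\varphi\wedge\psi)$. The *entrenchment relation* of a withdrawal is defined as usual: $\varphi\preceq\psi$ if and only if $\varphi\notin H-(\varphi\wedge\psi)$ or $\models\varphi\wedge\psi$.

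Classically, partial meet and infra contraction coincide (Booth et al., 2011). The fully rational operators for a belief set correspond to the total preorders on its non-models, and the maxichoice ones to the linear orders (Grove, 1988). This gives the first column of the table.

Maxichoice Horn contraction behaves similarly and serves as our baseline. It is *orderly* if it always picks the best member of $H\bot\varphi$ in one fixed linear order on remainder sets. The first claim below is stated in passing by Booth et al. (2011), and goes back in the classical case to Alchourrón and Makinson (1982).

**Theorem 2** *Every fully rational maxichoice contraction is orderly, and $\log N_{mc}(n)=\Theta(n2^n)$.*

## 4. Partial Meet Contraction

For partial meet contraction, orderings already fail with three atoms.

**Example 1** *Let $\mathfrak P=\{p,q,r\}$ and $H=Cn(\{p,q,r\})$. For $w\neq\mathfrak P$, let $H_w$ be the Horn belief set with models $\mathfrak P$ and $w$. The remainder sets with respect to $\varphi\in H^\circ$ are the $H_w$ such that $w$ falsifies $\varphi$. For $\varphi\in H^\circ$ define:*

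- *$H-\varphi=H_{\{p,q\}}\cap H_{\{p\}}$ if $\varphi\equiv r$;*
- *$H-\varphi=H_{\{p,q\}}$ if $\varphi$ is strictly weaker than $r$;*
- *otherwise $H-\varphi=H_w$, where $w$ is the first of $\{r\},\{p,r\},\{q,r\}$ that falsifies $\varphi$.*

*This is a fully rational partial meet contraction satisfying Factoring and Trisection, as the proof of Theorem 3 shows.*

This operator selects $H_{\{p\}}$ from $H\bot r$ but rejects it from the smaller set $H\bot(p\to r)$. So it does not select the best remainder sets under any relation. Ordering the infra remainder sets does not help either. The sets $H-r$ and $H-(p\to r)$ are different, and both belong to $H{\downarrow}r$ and to $H{\downarrow}(p\to r)$. No transitive relation can therefore make each the unique best choice for its formula.

The next theorem says how much freedom of this sort there is.

**Theorem 3** *$\log N_{pm}(n)=\Theta(3^n/\sqrt n)$. The lower bound is attained by operators that satisfy Factoring and Trisection and all have the same entrenchment relation.*

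The base 3 comes from pairs $A\subseteq X$, where $A$ is the body of a contracted clause and $X$ is a countermodel that may or may not be admitted. The harder half is the upper bound, which shows that conjunctions add very little further freedom. Its key step is that the strict part of the entrenchment relation is acyclic on clauses.

## 5. Infra Contraction

We first give an upper bound that needs no postulate of minimal change. Although the extended postulates do not provide one ordering for the whole operator, they provide one for each belief.

**Theorem 4** *Let $-$ be a fully rational withdrawal for $H$, and let $d\in H$. There is a list of distinct valuations, each labelled* keep *or* drop*, such that every $\varphi\in H^\circ$ is falsified by some valuation in the list, and $d\in H-\varphi$ if and only if the first such valuation is labelled* keep*.*

A withdrawal is determined by its lists for the clauses $d$, so $O(n^24^n)$ bits describe it. One would expect Core-retainment to tie these lists together. Up to a constant factor in the number of bits, it does not.

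**Theorem 5** *Both $\log N_{inf}(n)$ and $\log N_{wd}(n)$ are $\Theta(n^24^n)$. The lower bound is attained by infra contractions that all have the same entrenchment relation.*

The construction uses the feature that separates infra from partial meet contraction: the intersection of a countermodel with a model of $H$ can be admitted without the countermodel itself. The base 4 survives the additional postulates.

**Theorem 6** *There are Horn belief sets over $n$ atoms with $2^{\Omega(4^n/\sqrt n)}$ fully rational infra contractions that satisfy Factoring and Trisection.*

By a *construction* we mean any rule that produces at most one operator from a Horn belief set and a parameter. It *covers* a class if it produces every operator in the class, and possibly others. The completeness half of a representation theorem is a claim of this form.

**Corollary 1**

1. *Let $k$ be a polynomial. For large $n$, no construction whose parameter consists of $k(n)$ total preorders on valuations, remainder sets or clauses covers the fully rational partial meet contractions, or even those satisfying Factoring and Trisection.*
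2. *A construction whose parameter consists of $k(n)$ binary relations on valuations or remainder sets covers the fully rational infra contractions only if $k(n)=\Omega(n^2)$.*

Nor can one obtain all these operators by contracting classically and keeping the Horn part, even if the classical operator may violate Recovery.

**Corollary 2** *For large $n$, some fully rational infra contraction is not of the form $H-\varphi=(K\div\varphi)\cap\mathcal L_{\mathsf H}$ for any classical belief set $K$ over $\mathfrak P$ and any fully rational classical withdrawal $\div$ for $K$.*

## 6. Related Work

Infra contraction was introduced by Booth, Meyer and Varzinczak (2009). The closest work on the extended postulates is that of Zhuang and Pagnucco, who construct Horn contractions from a transitive relation on the weak remainder sets of Delgrande and Wassermann (2013), from a preorder on valuations, and from an entrenchment (Zhuang & Pagnucco, 2011, 2012, 2014). They start from a construction and study its postulates, whereas we start from the postulates and bound all constructions at once. We do not examine their axiomatizations here. We note only that remainder sets and weak remainder sets coincide in Example 1. Hence no list of postulates satisfied by that example can be complete for relational partial meet contraction of either kind, even a list containing $(K-7)$, $(K-8)$ and Partial antitony.

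For Horn *revision*, Delgrande and Peppas (2015) showed that the AGM postulates admit operators given by no total preorder. Falakh, Rudolph and Sauerwald (2021) then proved that in every Tarskian logic AGM revision is represented by a single total, possibly intransitive, relation on interpretations. For classical belief removal without Recovery, Booth, Chopra, Meyer and Ghose (2010) capture a wide family of operators with two relations on valuations. Corollary 1 shows that neither remedy works for infra contraction.

Adaricheva, Sloan, Szörényi and Turán (2012) describe Horn remainder sets by single valuations, and Lemma A.1 is a form of their description. Their exponential lower bounds concern the size of a formula for one contraction result, which is a different quantity from ours. Counting operators to rule out a correspondence was used for iterated change by Konieczny and Pino Pérez (2017). The lists in Theorem 4 are decision lists in the sense of Rivest (1987), and we build them greedily as he does.

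## 7. Concluding Remarks

We have determined, up to constant factors, how many bits are needed in the worst case to specify a fully rational Horn contraction of each of the three kinds. Only for maxichoice contraction, the class favoured by Delgrande, do the extended postulates reduce every operator to one ordering. To extend Theorem 1 to an ordering-based construction, one needs postulates beyond $(K-7)$, $(K-8)$, Factoring and Trisection.

Two questions remain open. Our bounds do not exclude a representation of the fully rational infra contractions by a richer parameter, such as a ternary relation on valuations, and it would be interesting to find a natural one. Also, for infra contractions satisfying Factoring and Trisection, Theorems 5 and 6 leave a gap that is polynomial in $n$.

## Appendix A. Proofs of Main Theorems

Fix $H$, and identify equivalent formulas. For a set $X$ of valuations, let $\langle X\rangle$, the set *generated* by $X$, be the least closed set including $[H]\cup X$. Its members are the intersections of non-empty subsets of $[H]\cup X$. In particular, every member outside $[H]$ is a subset of a member of $X$. Put $X\vee Y=\langle X\cup Y\rangle$. Intersecting Horn belief sets included in $H$ corresponds to applying $\vee$ to their model sets. We write $X\models\varphi$ if all members of $X$ satisfy $\varphi$.

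Call a countermodel $w$ of $\varphi\in H^\circ$ *critical* if it is the only countermodel of $\varphi$ in $\langle w\rangle$.

**Lemma A.1 (cf. Adaricheva et al., 2012)** *For $\varphi\in H^\circ$, the model sets of the members of $H\bot\varphi$ are the sets $\langle w\rangle$ with $w$ a critical countermodel of $\varphi$. In particular, at most $2^n$ remainder sets arise as $\varphi$ ranges over $H^\circ$.*

**Proof:** These model sets are the minimal closed sets that include $[H]$ and contain a countermodel of $\varphi$, so each has the form $\langle w\rangle$ for a countermodel $w$. If $w$ is critical, $\langle w\rangle$ is minimal. If $\langle w\rangle$ contains another countermodel $w'$, then $w'\subsetneq w$, so $w\notin\langle w'\rangle$ and $\langle w\rangle$ is not minimal. [QED]

We describe a withdrawal by the map $f(\varphi)=[H-\varphi]$ on $H^\circ$. The maps that arise are those for which each $f(\varphi)$ is closed, includes $[H]$ and contains a countermodel of $\varphi$. All maps below are of this kind. By Lemma A.1:

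- the withdrawal is a partial meet contraction if and only if each $f(\varphi)$ is generated by critical countermodels of $\varphi$;
- it is an infra contraction if and only if each $f(\varphi)$ is included in the set generated by all critical countermodels of $\varphi$.

Instances of $(K-7)$, $(K-8)$, Factoring and Trisection that involve a formula outside $H^\circ$ hold for every withdrawal. So full rationality amounts to two conditions on $H^\circ$:

- **(F7)** $f(\varphi\wedge\psi)\subseteq f(\varphi)\vee f(\psi)$.
- **(F8)** If $\theta\models\varphi$ and $f(\theta)\not\models\varphi$, then $f(\varphi)\subseteq f(\theta)$.

A *rank function* for $f$ is a map $\rho$ from the domain of $f$ to a linear order such that $\rho(\varphi\wedge\psi)=\min\{\rho(\varphi),\rho(\psi)\}$ and, whenever $\theta\models\varphi$, we have $f(\theta)\not\models\varphi$ if and only if $\rho(\theta)=\rho(\varphi)$. In that case $\varphi\in H-(\varphi\wedge\psi)$ if and only if $\rho(\psi)<\rho(\varphi)$. Hence Trisection holds, and $\rho$ determines the entrenchment relation.

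The next lemma lets us define an operator on just a part of $H$.

**Lemma A.2** *Let $G\subseteq H$ be a Horn belief set, and list $[G]$ in order of non-decreasing size. Let $f$ be defined on $G^\circ$, satisfy (F7) and (F8) there, and have a rank function. For $\varphi\in H\setminus G$, put $f(\varphi)=\langle w_\varphi\rangle$, where $w_\varphi$ is the first listed countermodel of $\varphi$. Then $w_\varphi$ is critical, and the extended map satisfies (F7) and (F8). It has a rank function that depends only on the list and the original rank function, and it satisfies Factoring if the original map does.*

**Proof:** Any member of $\langle w_\varphi\rangle\setminus[H]$ other than $w_\varphi$ is a smaller model of $G$, so it satisfies $\varphi$. Thus $w_\varphi$ is critical.

If $\varphi\wedge\psi\notin G$, then $w_{\varphi\wedge\psi}$ is $w_\varphi$ or $w_\psi$. This gives the new instances of (F7) and Factoring.

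Let $\theta\models\varphi$. If $\theta\in G$, then $\varphi\in G$ and nothing is new. Otherwise, by criticality, $f(\theta)\not\models\varphi$ if and only if $w_\theta$ falsifies $\varphi$, that is, if and only if $\varphi\notin G$ and $w_\varphi=w_\theta$. This gives (F8). It also shows that we obtain a rank function by placing $H\setminus G$ below $G^\circ$ and ordering it by the position of $w_\varphi$. [QED]

**Theorem 2** *Every fully rational maxichoice contraction is orderly, and $\log N_{mc}(n)=\Theta(n2^n)$.*

**Proof:** We build a list of remainder sets. Given $R_1,\dots,R_{i-1}$, let $\theta_i$ be the conjunction of the members of $H^\circ$ that lie in all of them, and put $R_i=H-\theta_i$. Stop when there are no such members. Each $R_i$ is new, since it omits $\theta_i$, so the list has length at most $2^n$.

Let $\varphi\in H^\circ$, and let $R_i$ be the first set omitting $\varphi$. Then $\theta_i\models\varphi$, so $R_i\subseteq H-\varphi$ by $(K-8)$. Since $H-\varphi$ omits $\theta_i$, maximality gives $R_i=H-\varphi$. Hence the operator is orderly and is determined by the list, which takes $O(n2^n)$ bits.

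For the lower bound, apply Lemma A.2 with $H=Cn(\mathfrak P)$ and $G=Cn(\emptyset)$. Let $w\ne w'$ have the same size, and choose atoms $y\notin w$ and $y'\notin w'$. The first countermodel of $(w\to y)\wedge(w'\to y')$ is the earlier of $w$ and $w'$. So the $\prod_k\binom nk!$ possible lists give different operators. At least half of all valuations lie in layers of size at least $2^n/(2n+2)$, so the logarithm of this product is $\Omega(n2^n)$. [QED]

In Lemmas A.3 to A.6, $f$ describes a fully rational partial meet contraction, and all clauses are taken from the set $\mathcal C$ of clauses in $H$. Recall that $c\preceq c'$ means $f(c\wedge c')\not\models c$. By Success, any two clauses are comparable. Write $c\prec c'$ if $c'\not\preceq c$, that is, if $f(c\wedge c')\models c'$. Let $cl(A)$ be the set of $y\in\mathfrak P\cup\{\bot\}$ that are true in every model of $H$ including $A$.

**Lemma A.3**

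1. *Let $c=(A\to y)$, and let $\varphi$ be $c$, or $c\wedge c'$ with $c\prec c'$. Then $f(\varphi)$ is generated by valuations $w$ with $A\subseteq w\subseteq cl(A)$ and $y\notin w$.*
2. *Let $c\preceq c'$. Then $f(c)\subseteq f(c\wedge c')$. If moreover $\theta\in H$, $\theta\models c\wedge c'$ and $f(\theta)\not\models c'$, then $f(\theta)\not\models c$.*
3. *If $c_0\preceq c_1\preceq c$, then $f(c_0\wedge c)\subseteq f(c_0)\vee f(c_1\wedge c)$.*
4. *If $c_0\preceq c_1\prec c$ and $f(c_0)\models c$, then $c_0\prec c$.*
5. *If $c\prec c'$, $c\models e$, $c'\models e'$ and $f(c\wedge c')\not\models e$, then $e\prec e'$.*

**Proof:** (1) The set $f(\varphi)$ is generated by critical countermodels $w$ of $\varphi$, and each of them falsifies $c$. If $F\in[H]$ includes $A$, then $w\cap F$ also falsifies $c$, so $w\cap F=w$. Hence $w\subseteq cl(A)$.

(2) The first claim is (F8). For the second, (F8) gives $f(c\wedge c')\subseteq f(\theta)$.

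(3) Let $\theta=c_0\wedge c_1\wedge c$. One of the three clauses fails in $f(\theta)$, so by (2) $c_0$ does. By (F8) and (F7), $f(c_0\wedge c)\subseteq f(\theta)\subseteq f(c_0)\vee f(c_1\wedge c)$.

(4) Both sets on the right of (3) satisfy the Horn clause $c$, and so does their join.

(5) By (F8), $f(e\wedge e')\subseteq f(c\wedge c')$. The latter set satisfies $c'$, and hence $e'$. [QED]

**Lemma A.4** *The relation $\prec$ has no cycle on $\mathcal C$.*

**Proof:** Suppose $c_1\prec c_2\prec\cdots$ is a periodic sequence. Let $y_i$ be the head of $c_i$. Choose periodically an inclusion-maximal countermodel $w_i$ of $c_i$ in $f(c_i)$, and put $e_i=(w_i\to y_i)$, a consequence of $c_i$.

By (F8), $f(e_i)\subseteq f(c_i)$. By maximality, $w_i$ is then the only countermodel of $e_i$ in $f(e_i)$, so $f(e_i)=\langle w_i\rangle$. By Lemma A.3(2) and (5), $e_i\prec e_{i+1}$. By Lemma A.3(2) again, $f(e_i)\models e_{i+1}$, and therefore $w_i\neq w_{i+1}$.

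Choose $i$ such that $w=w_i$ is inclusion-maximal among all the $w_l$. Let $j>i$ be least with $w_j=w$, so that $j\geq i+2$. For $i<l<j$ we have $w\not\subseteq w_l$, and hence $f(e_l)=\langle w_l\rangle\models e_j$. Starting from $e_{j-1}\prec e_j$ and applying Lemma A.3(4) repeatedly, we get $e_{i+1}\prec e_j$.

On the other hand, $f(e_i\wedge e_j)$ includes $f(e_i)$ or $f(e_j)$, so it contains $w$. Thus $e_j\preceq e_i\prec e_{i+1}$. Also $f(e_j)=f(e_i)\models e_{i+1}$. Lemma A.3(4) gives $e_j\prec e_{i+1}$, contradicting comparability. [QED]

Fix a linear order $\trianglelefteq$ on $\mathcal C$ whose strict part $\triangleleft$ extends $\prec$. Then $c\trianglelefteq c'$ implies $c\preceq c'$.

**Lemma A.5** *Given $\trianglelefteq$ and the values of $f$ on $\mathcal C$, a further $O(n^42^n)$ bits determine $f$.*

**Proof:** Let $\varphi=\bigwedge S$ with $\emptyset\ne S\subseteq\mathcal C$, and let $c_0$ be the first member of $S$. By Success and Lemma A.3(2), $f(\varphi)\not\models c_0$. So (F7) and (F8) give $f(\varphi)=\bigvee_{c\in S}f(c_0\wedge c)$. It therefore suffices to fix $c$ and describe all the sets $f(c_0\wedge c)$ with $c_0\trianglelefteq c$ using $O(n^3)$ bits.

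Let $L=\{c_0: c_0\prec c\}$. If $L$ is non-empty with last member $c_1$, then Lemma A.3(2) and (4) give
$$L=\{c_0: c_0\trianglelefteq c_1\text{ and } f(c_0)\models c\}.$$
So $O(n)$ bits describe $L$. If $c_0\trianglelefteq c$ and $c_0\notin L$, then $c_0\preceq c\preceq c_0$, and $f(c_0\wedge c)=f(c_0)\vee f(c)$ is already known.

For $c_0\in L$, let $E(c_0)$ be the set of countermodels of $c_0$ in $f(c_0\wedge c)\setminus f(c_0)$. By Lemma A.3(1) and (2), $f(c_0\wedge c)=f(c_0)\vee E(c_0)$.

*Claim 1: If $x\in E(c_0)$, every member of $f(c_0)$ that includes $x$ lies in $[H]$.*

Suppose not, and let $y$ be the head of $c_0$. Members of $f(c_0)\setminus[H]$ omit $y$, so the least member $x_1$ of $f(c_0)$ that includes $x$ omits $y$. The clause $e=(x_1\to y)$ follows from $c_0$ and is falsified by $x_1\in f(c_0\wedge c)$. Hence $e\prec c$ by Lemma A.3(5), and $f(e\wedge c)$ is generated by supersets of $x_1$.

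Since $c_0\wedge c\equiv c_0\wedge(e\wedge c)$, (F7) shows that $x$ is an intersection of members of $f(c_0)$ and supersets of $x_1$. All of these include $x$, and therefore $x_1$. So $x=x_1\in f(c_0)$, a contradiction.

*Claim 2: If $x\in E(c_0)$ and $c_0\trianglelefteq c'\in L$, then $x\in f(c'\wedge c)$.*

By Lemma A.3(3), $x$ is an intersection of members of $f(c_0)$ and of $f(c'\wedge c)$. By Claim 1, the former lie in $[H]\subseteq f(c'\wedge c)$.

*Claim 3: The set $E=\bigcup_{c_0\in L}E(c_0)$ has at most $(n+2)^2$ members.*

Let $x\in E(c_0)$ and $x'\in E(c_0')$, where without loss of generality $c_0\trianglelefteq c_0'$. Put $e=(x'\to y')$, where $y'$ is the head of $c_0'$. By Lemma A.3(5), $e\in L$. By Claim 1, $f(c_0'\wedge e)=f(c_0')\models e$, so $c_0'\prec e$ and hence $c_0\triangleleft e$. Claim 2 now gives $x\in f(e\wedge c)$.

As $x\notin[H]$, Lemma A.3(1) shows that $x$ is an intersection of models of $H$ and of at least one valuation lying between $x'$ and $cl(x')$. Hence $cl(x)\subseteq cl(x')$. If the two closures are equal, every model of $H$ including $x$ includes $x'$, so $x'\subseteq x$. It follows that the pair $(|cl(x)|,|x|)$ determines $x$ within $E$, which proves the claim.

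Record each $x\in E$ together with the first clause $c_x\in L$ such that $x\in E(c_x)$. This takes $O(n^3)$ bits. By Claim 2, for every $c_0\in L$,
$$f(c_0\wedge c)=f(c_0)\vee\{x\in E: c_x\trianglelefteq c_0\}.$$
[QED]

We use one result from the literature: the number of closure operations on an $m$-element set is $2^{O\left(\binom{m}{\lfloor m/2\rfloor}\right)}$ (Burosch, Demetrovics, Katona, Kleitman, & Sapozhenko, 1991). Closure operations correspond to closed families that contain the whole set. Hence any closed family of subsets of an $m$-element set can be described in $O(\beta(m))$ bits, where $\beta(m)=2^m/\sqrt{m+1}$.

**Lemma A.6** *Given $\trianglelefteq$, the values of $f$ on $\mathcal C$ can be described in $O(3^n/\sqrt n)$ bits.*

**Proof:** For $c=(A\to y)$, let $g(A,y)$ be the set of countermodels of $c$ in $f(c)$. This set is closed and generates $f(c)$. We describe these sets in order of decreasing $|A|$. Put
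$$Y(A,y)=\{z\in\mathfrak P\setminus A: (A\to z)\in\mathcal C\text{ and } c\triangleleft(A\to z)\}.$$

Let $z\in Y(A,y)$, $c'=(A\to z)$ and $e=(A+z\to y)$. Since $c\preceq c'$ and $c\wedge c'\equiv e\wedge c'$, we have $f(c)\subseteq f(e)\vee f(c')$. Members of $f(c')$ that contain $z$ lie in $[H]$. Therefore
$$\{x\in g(A,y): z\in x\}\subseteq g(A+z,y).$$
If the left side is non-empty, (F8) gives $f(e)\subseteq f(c)$, and equality holds. So one bit for each $z$ describes the members of $g(A,y)$ that meet $Y(A,y)$. These bits number $O(n^22^n)$ in all.

The other members form a closed family of sets between $A$ and $\mathfrak P\setminus Y(A,y)$. This family takes $O(\beta(n-|A|-|Y(A,y)|))$ bits. For fixed $A$, different heads $y\in\mathfrak P$ give different values of $|Y(A,y)|$, and the only other possible head is $\bot$. Since $\beta(m+1)\geq\sqrt2\,\beta(m)$, the total for $A$ is $O(\beta(n-|A|))$. Finally, by the Cauchy–Schwarz inequality,
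$$\sum_{m}\binom nm\beta(m)\le\Big(3^n\sum_m\binom nm\frac{2^m}{m+1}\Big)^{1/2}\le\Big(\frac{3^{2n+1}}{2(n+1)}\Big)^{1/2}=O(3^n/\sqrt n).$$
[QED]

**Theorem 3** *$\log N_{pm}(n)=\Theta(3^n/\sqrt n)$. The lower bound is attained by operators that satisfy Factoring and Trisection and all have the same entrenchment relation.*

**Proof:** The order $\trianglelefteq$ takes $O(n^22^n)$ bits, so Lemmas A.5 and A.6 give the upper bound.

For the lower bound, let $\mathfrak P=V+r$ with $|V|=m=n-1$, and put $H=Cn(\mathfrak P)$ and $G=Cn(r)$. Since $[H]=\{\mathfrak P\}$, all countermodels are critical. For $\varphi\in G^\circ$, let $U_\varphi$ be the set of its countermodels, all of which are subsets of $V$. This set is upward closed within $V$: if $A\subseteq X\subseteq V$ and $X$ satisfies $\varphi$, then so does $A=X\cap(A+r)$. In particular, $V\in U_\varphi$.

Let $R$ be any set of pairs $(A,X)$ with $A\subseteq X\subsetneq V$. On $G^\circ$ define
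$$f_R(\varphi)=\big\langle\{V\}\cup\{X:(A,X)\in R\text{ for some }A\in U_\varphi\}\big\rangle.$$
All the generators are countermodels of $\varphi$. Since $U_{\varphi\wedge\psi}=U_\varphi\cup U_\psi$, we have $f_R(\varphi\wedge\psi)=f_R(\varphi)\vee f_R(\psi)$. This gives (F7), (F8) and Factoring. A constant map is a rank function, because $V$ falsifies every member of $G^\circ$.

By Lemma A.2, applied with one fixed list, the maps $f_R$ extend to partial meet contractions with all the stated properties. Example 1 is the case $V=\{p,q\}$ and $R=\{(\emptyset,\{p\})\}$.

Now allow only pairs with $|A|+|X|=m$. We claim that such a pair lies in $R$ if and only if $X\in f_R(A\to r)$. One direction is immediate. For the other, $X\subsetneq V$ must be included in a generator $X'$ with $(A',X')\in R$ and $A'\supseteq A$. Comparing sizes gives $(A',X')=(A,X)$.

So different sets $R$ give different operators. The number of allowed pairs is one less than the central coefficient of $(1+x+x^2)^m$, and this is $\Theta(3^n/\sqrt n)$. [QED]

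**Theorem 4** *Let $-$ be a fully rational withdrawal for $H$, and let $d\in H$. There is a list of distinct valuations, each labelled* keep *or* drop*, such that every $\varphi\in H^\circ$ is falsified by some valuation in the list, and $d\in H-\varphi$ if and only if the first such valuation is labelled* keep*.*

**Proof:** Let $\Phi$ be the set of members of $H^\circ$ satisfied by all valuations listed so far, and let $\Phi_d=\{\varphi\in\Phi: d\in H-\varphi\}$. Stop if $\Phi$ is empty. Otherwise we append a valuation $w$ that falsifies some member of $\Phi$, and is therefore new. Its label must be correct for every member of $\Phi$ that it falsifies.

If $\Phi_d$ is empty, take any such $w$ and label it *drop*. Otherwise let $\theta=\bigwedge\Phi_d$, which lies in $\Phi_d$ by $(K-7)$. There are two cases.

- Some $\varphi\in\Phi$ does not follow from $\theta$. Take a model $w$ of $\theta$ that falsifies $\varphi$, and label it *drop*. It falsifies no member of $\Phi_d$.
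- Every member of $\Phi$ follows from $\theta$. Take a model $w$ of $H-\theta$ that falsifies $\theta$, and label it *keep*. If $w$ falsifies $\varphi\in\Phi$, then $\varphi\notin H-\theta=H-(\varphi\wedge\theta)$. By $(K-8)$, $d\in H-\theta\subseteq H-\varphi$. [QED]

**Theorem 5** *Both $\log N_{inf}(n)$ and $\log N_{wd}(n)$ are $\Theta(n^24^n)$. The lower bound is attained by infra contractions that all have the same entrenchment relation.*

**Proof:** Each list in Theorem 4 takes $O(n2^n)$ bits, and there are $O(n2^n)$ clauses. Hence $\log N_{inf}(n)\le\log N_{wd}(n)=O(n^24^n)$. We now prove the lower bound for large $n$.

*The belief set.* Let $\mathfrak P=V\cup\{r,s,t\}$ with $|V|=m=n-3$. Split $V$ into $V_1$ and $V_2$, of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Let $H$ be generated by $r$, the atoms of $V_2$, and the clauses saying that each of $s$ and $t$ implies every other atom. Then
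$$[H]=\{\mathfrak P\}\cup\{X\cup V_2\cup\{r\}:X\subseteq V_1\}.$$

Let $G=Cn(\{s\to r,\ t\to r\})$. Call a valuation *marked* if it contains $s$ or $t$ and omits $r$. For $\varphi\in G^\circ$, the set $U_\varphi$ of its countermodels consists of marked valuations. It contains every marked superset $w'$ of a member $w$, because $w=w'\cap(w+r)$. All its members are critical, because intersecting with a model of $H$ other than $\mathfrak P$ removes $s$ and $t$.

*Ranks and thresholds.* List the valuations $A+s$ with $A\subseteq V_1$ as $u_1,\dots,u_N$ in order of non-decreasing size, where $N=2^{|V_1|}$. Let $\rho(\varphi)$ be the least $i$ with $u_i\in U_\varphi$, or $\infty$ if there is none. Clearly $\rho(\varphi\wedge\psi)=\min\{\rho(\varphi),\rho(\psi)\}$.

Partition $\{1,\dots,N\}$ into intervals $I_z$, one for each $z\in V_2$. Partition each $I_z$ into consecutive intervals $I_{z,0},\dots,I_{z,2m-2}$. We can do this so that every $I_{z,k}$ has at least $\ell=\lfloor N/m^2\rfloor$ members. Let
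$$T=\{(z,B,D): z\in V_2,\ \ B,D\subseteq V\setminus z,\ \ D\not\subseteq V_1\},$$
and let $h$ be any function on $T$ with $h(z,B,D)\in I_{z,|B|+|D|}$. Every such $h$ is non-decreasing in $B$ and $D$ with respect to inclusion.

*The operator.* Let $\varphi\in G^\circ$. If $\rho(\varphi)=\infty$, put $f(\varphi)=\langle U_\varphi\rangle$. If $\rho(\varphi)=i\in I_z$, let $f(\varphi)$ be generated by

- (a) the valuation $u_i$;
- (b) all $D\subseteq V$ with $z\in D$;
- (c) all $D$ such that, for some $B$, we have $(z,B,D)\in T$, $B+t\in U_\varphi$ and $h(z,B,D)\le i$.

*Each value gives an infra remainder set.* This is clear if $\rho(\varphi)=\infty$. Otherwise $u_i$ is a critical countermodel, and every $D\subseteq V$ is the intersection of the critical countermodel $u_i\cup D$ with the model $D\cup V_2\cup\{r\}$ of $H$.

*(F8) holds and $\rho$ is a rank function.* Let $\theta\models\varphi$, so that $U_\varphi\subseteq U_\theta$. If $\rho(\theta)=\infty$, then $\rho(\varphi)=\infty$ and $f(\varphi)\subseteq f(\theta)$, so also $f(\theta)\not\models\varphi$. If $\rho(\theta)=i$, then $u_i$ is the only marked member of $f(\theta)$. So $f(\theta)\not\models\varphi$ if and only if $\rho(\varphi)=i$. In that case every generator of $f(\varphi)$ is a generator of $f(\theta)$.

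*(F7) holds.* Assume $\rho(\varphi)\le\rho(\psi)$. If both are $\infty$, use $U_{\varphi\wedge\psi}=U_\varphi\cup U_\psi$. Otherwise let $\rho(\varphi)=i\in I_z$. A generator of $f(\varphi\wedge\psi)$ that is not a generator of $f(\varphi)$ is a set $D$ of type (c), with a witness $B$ such that $B+t\in U_\psi$. There are three cases.

- If $\rho(\psi)\in I_z$, then $h(z,B,D)\le i\le\rho(\psi)$, so $D\in f(\psi)$.
- If $\rho(\psi)\in I_{z'}$ with $z'\neq z$, then $V\setminus z$ is a generator of $f(\psi)$ of type (b).
- If $\rho(\psi)=\infty$, then $f(\psi)$ contains the marked superset $(V\setminus z)+t$ of $B+t$. Intersecting it with $V+r\in[H]$ gives $V\setminus z\in f(\psi)$.

In the last two cases $D=(D+z)\cap(V\setminus z)$, and $D+z$ is a generator of $f(\varphi)$ of type (b). So $D\in f(\varphi)\vee f(\psi)$ in every case.

By Lemma A.2, applied with one fixed list, $f$ extends to a fully rational infra contraction. Its entrenchment relation does not depend on $h$.

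*The operator determines $h$.* Let $(z,B,D)\in T$ and $i\in I_z$, and put
$$\varphi=(u_i\to r)\wedge(B+t\to r).$$
Then $\varphi\in G^\circ$ and $\rho(\varphi)=i$. For $B'\subseteq V$, we have $B'+t\in U_\varphi$ if and only if $B'\supseteq B$. We claim that
$$D\in f(\varphi)\quad\text{if and only if}\quad h(z,B,D)\le i.$$

The direction from right to left holds by (c). Conversely, let $D\in f(\varphi)$. Since $z\notin D$, some generator or model of $H$ includes $D$ and omits $z$. Models of $H$ and generators of type (b) contain $z$, and $u_i$ does not include $D$ because $D\not\subseteq V_1$. So it is a generator $D'\supseteq D$ of type (c), with a witness $B'\supseteq B$. Then $h(z,B,D)\le h(z,B',D')\le i$, which proves the claim.

We thus obtain at least $\ell^{|T|}$ different operators. Here $\log\ell=\Omega(n)$ and
$$|T|=\lfloor m/2\rfloor\,2^{m-1}\big(2^{m-1}-2^{\lceil m/2\rceil}\big)=\Omega(n4^n).$$
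[QED]

**Theorem 6** *There are Horn belief sets over $n$ atoms with $2^{\Omega(4^n/\sqrt n)}$ fully rational infra contractions that satisfy Factoring and Trisection.*

**Proof:** Let $\mathfrak P=V\cup\{r,s\}$ with $|V|=m=n-2$, and let $k=\lfloor m/2\rfloor$. Put $H=Cn(\{r\}\cup\{s\to p:p\in V\})$ and $G=Cn(s\to r)$. List the valuations $u_i=A_i+s$ with $A_i\subseteq V$ in order of non-decreasing size. As in the previous proof, the countermodels of any $\varphi\in G^\circ$ are among the $u_i$, they are all critical, and $V+s$ is one of them. Let $\rho(\varphi)$ be the least index of a countermodel.

For each $i$ with $|A_i|<k$, choose any family $\mathcal D_i$ of $k$-element subsets of $V$. For the other $i$, let $\mathcal D_i=\emptyset$. Put $f(\varphi)=\langle\{u_i\}\cup\mathcal D_i\rangle$, where $i=\rho(\varphi)$.

Every $D\subseteq V$ equals $(V+s)\cap(D+r)$, so these values give infra remainder sets. The only member of $f(\varphi)$ outside $[G]$ is $u_i$, so $\rho$ is a rank function. As $f(\varphi)$ depends only on $\rho(\varphi)$, (F7), (F8) and Factoring hold. Now apply Lemma A.2.

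If $|A_i|<k$, the $k$-element subsets of $V$ in $f(u_i\to r)$ are exactly the members of $\mathcal D_i$. So different choices give different operators. There are $\Omega(2^m)$ such indices $i$, and each contributes $\binom mk=\Omega(2^m/\sqrt m)$ free bits. [QED]

**Proof of Corollaries 1 and 2:** There are $O(n2^n)$ valuations, remainder sets and clauses, so a total preorder on any of these sets takes $O(n^22^n)$ bits. By Lemma A.1, a binary relation on valuations or remainder sets takes $O(4^n)$ bits. Corollary 1 now follows from Theorems 3 and 5.

The proof of Theorem 4 applies unchanged to classical logic. A classical belief set is determined by which of the $2^n$ formulas with exactly one countermodel it contains. So there are only $2^{O(n4^n)}$ pairs consisting of a classical belief set and a fully rational withdrawal for it. Corollary 2 follows from Theorem 5. [QED]

## References

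Adaricheva, K., Sloan, R. H., Szörényi, B., & Turán, G. (2012). Horn belief contraction: Remainders, envelopes and complexity. In *Proceedings of KR*.

Alchourrón, C., Gärdenfors, P., & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 510–530.

Alchourrón, C., & Makinson, D. (1982). On the logic of theory change: Contraction functions and their associated revision functions. *Theoria*, 48.

Booth, R., Chopra, S., Meyer, T., & Ghose, A. (2010). Double preference relations for generalised belief change. *Artificial Intelligence*, 174.

Booth, R., Meyer, T., & Varzinczak, I. (2009). Next steps in propositional Horn contraction. In *Proceedings of IJCAI*.

Booth, R., Meyer, T., Varzinczak, I., & Wassermann, R. (2011). On the link between partial meet, kernel, and infra contraction and its application to Horn logic. *Journal of Artificial Intelligence Research*, 42, 31–53. arXiv:1401.3902.

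Burosch, G., Demetrovics, J., Katona, G. O. H., Kleitman, D. J., & Sapozhenko, A. A. (1991). On the number of databases and closure operations. *Theoretical Computer Science*, 78, 377–381.

Delgrande, J. (2008). Horn clause belief change: Contraction functions. In *Proceedings of KR*.

Delgrande, J., & Peppas, P. (2015). Belief revision in Horn theories. *Artificial Intelligence*, 218.

Delgrande, J., & Wassermann, R. (2013). Horn clause contraction functions. *Journal of Artificial Intelligence Research*, 48, 475–511.

Falakh, F. M., Rudolph, S., & Sauerwald, K. (2021). AGM belief revision, semantically. arXiv:2112.13557.

Gärdenfors, P., & Makinson, D. (1988). Revisions of knowledge systems using epistemic entrenchment. In *Proceedings of TARK*.

Grove, A. (1988). Two modellings for theory change. *Journal of Philosophical Logic*, 17.

Hansson, S. O. (1999). *A Textbook of Belief Dynamics*. Kluwer.

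Konieczny, S., & Pino Pérez, R. (2017). On iterated contraction: Syntactic characterization, representation theorem and limitations of the Levi identity. In *Proceedings of SUM*.

Makinson, D. (1987). On the status of the postulate of recovery in the logic of theory change. *Journal of Philosophical Logic*, 16.

Rivest, R. (1987). Learning decision lists. *Machine Learning*, 2.

Zhuang, Z., & Pagnucco, M. (2011). Transitively relational partial meet Horn contraction. In *Proceedings of IJCAI*.

Zhuang, Z., & Pagnucco, M. (2012). Model based Horn contraction. In *Proceedings of KR*.

Zhuang, Z., & Pagnucco, M. (2014). Entrenchment-based Horn contraction. *Journal of Artificial Intelligence Research*, 51, 227–254.
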